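# Stochastic Proximal Linearized ADMM with a Regularization-Independent $O(1/K)$ Rate for Sparse Control of Elliptic Equations with Lipschitz Random Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the box-constrained sparse distributed control of a random elliptic equation, with $L^2$ weight $\alpha$ and $L^1$ weight $\beta$. The known stochastic approximation bounds for the objective error after $K$ samples are of order $1/(\alpha K)$ or $K^{-1/2}$. We propose a stochastic alternating direction method of multipliers (ADMM) whose penalty is measured in the norm of the Hessian. An iteration consists of one state solve and one adjoint solve, both assumed exact, and pointwise operations. Suppose that the random part of the log-coefficient is Lipschitz in space and satisfies a moment condition, which allows lognormal fields. For explicit parameter choices, we prove that the expected error is $O(1/K)$ with a constant independent of $\alpha\in[0,1]$ and $\beta\ge0$. If the random part is uniformly bounded in the Lipschitz norm, the error is $O(\ln(e/\delta)/K)$ with probability $1-\delta$. Under the moment condition alone, the same bound holds for a control selected from $O(\ln(e/\delta))$ independent runs. For small $\alpha$ and $\beta$, these orders are minimax optimal among methods that access the distribution only through $K$ samples.

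*Mathematics subject classification:* 90C15, 62L20, 49M41, 35R60.

*Key words:* PDE-constrained optimization, Stochastic optimization, Sparse distributed control, Alternating direction method of multipliers, Regularization-independent rate.

## 1. Introduction

Optimal control problems governed by equations with random coefficients model design under uncertain material data [8, 14, 15]. An $L^1$ cost is added when the control should act on only part of the domain [19]. We consider the model problem

$$
\begin{aligned}
\min_{u\in U^{ad}}\quad &J(u)=\frac12\,\mathbb E\int_\Omega|y-y_d|^2dx+\frac\alpha2\int_\Omega|u|^2dx+\beta\int_\Omega|u|\,dx\\
\text{s.t.}\quad&-\nabla\cdot(a(x,\xi)\nabla y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{aligned}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded domain, $y_d\in L^2(\Omega)$, and $\alpha,\beta\ge0$. The admissible set is $U^{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\text{ a.e.}\}$ with real numbers $u_a<u_b$. We denote the minimizer by $u^*$ and the optimal value by $J^*$.

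Song, Wang, Wu and Yang [18] solve (1.1), for $\alpha,\beta>0$, by a stochastic proximal linearized ADMM that draws one sample per iteration. Their Theorems 3.2 and 3.3 give an expected error $O(\ln K/(\alpha K))$, and an error $O(\sqrt{\ln K/K})$ with high probability. The factor $1/\alpha$ is a serious loss, since $\alpha$ is as small as $10^{-6}$ in their experiments.

Other methods remove the logarithm but keep this factor. Stochastic gradient methods attain $O(1/(\alpha K))$ in expectation [8, 9, 14] and $O(\ln(1/\delta)/(\alpha K))$ with probability $1-\delta$ [11]. Without strong convexity the bound is $O(K^{-1/2})$ [8, 12]. The faster stochastic ADMM of [5] has a nonergodic $O(k^{-2})$ rate in the iteration number $k$, but it then uses at least of order $k^2$ samples, and its constant for $\alpha>0$ contains $1/\alpha$. For sample average approximation, the estimate of [15] for the control error is of order $1/(\alpha\sqrt K)$, and the fast rates of [16] for bang-bang problems rest on growth conditions. Thus the best rate valid uniformly in $\alpha$ in these works is $K^{-1/2}$.

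In least-squares regression, strong convexity can be avoided by measuring the noise in the inverse Hessian norm [2]. Accelerated methods of this kind are known for unconstrained problems [6, 21]. For composite problems, Flammarion and Bach [7] obtain $O(1/K)$ for the squared distance in the Hessian norm, but their bound for the objective under constraints is $O(K^{-1/2})$. These are the results closest to ours in technique.

Our starting point is that Lipschitz coefficients give solution operators with comparable squares. The gradient noise of (1.1) is therefore bounded in the inverse Hessian norm, even for $\alpha=0$. We then put the ADMM penalty in the Hessian norm, which makes the smooth subproblem explicit. Under the hypotheses of [18], and at the same cost per iteration, the feasible iterate $u^K$ satisfies

$$
\mathbb E[J(u^K)-J^*]\le\frac{96\kappa L\|u^0-u^*\|^2}{K^2}+\frac{88\kappa J^*}{K}\tag{1.2}
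$$

for explicit parameters. Here $\kappa$ depends only on the coefficient and the domain, and $L$ is $\alpha$ plus another such constant. No growth or bang-bang condition is needed. We also prove high-probability bounds of order $\ln(e/\delta)/K$ and extend the rates to lognormal coefficients. These results concern a modified iteration. An example shows that the iteration of [18], with its proximal weights and relaxation factor one, has no such uniform bound.

Section 2 reformulates the problem and derives the algorithm. Section 3 proves the rates in expectation and with high probability. Section 4 gives two examples that establish the lower bounds, and Section 5 concludes.

## 2. Stochastic Proximal Linearized ADMM for the Model Problem (1.1)

### 2.1. Reformulation of the model problem (1.1)

The inner product and norm of $L^2(\Omega)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $C_p$ is the Poincaré constant of $\Omega$. We assume throughout that

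$$a(x,\xi)=a_0(x)e^{\gamma(x,\xi)},\qquad 0<\inf a_0\le\sup a_0<\infty,\qquad\gamma(\cdot,\xi)\in W^{1,\infty}(\Omega),$$

where $a_0$ is measurable and $\xi\mapsto\gamma(\cdot,\xi)$ is strongly measurable into $L^\infty(\Omega)$. Set

$$m(\xi)=e^{\|\gamma(\cdot,\xi)\|_\infty}\Big(1+C_p\frac{\sup a_0}{\inf a_0}\|\nabla\gamma(\cdot,\xi)\|_\infty\Big)\ge1 .$$

We use the following two conditions. The first is always in force.

- **(A)** $\mathbb E[m^4]<\infty$.
- **(B)** $m(\xi)\le\bar m$ for all $\xi$ and some constant $\bar m$.

In [18], $a$ is uniformly positive and uniformly bounded in $C^1(\bar\Omega)$, which implies (B) with $a_0=1$. A Gaussian field $\gamma$ with values in $C^1(\bar\Omega)$ satisfies (A) by Fernique's theorem. The factor $a_0$ may be discontinuous.

Let $S_\xi$ and $S_0$ be the solution operators of the state equation for the coefficients $a(\cdot,\xi)$ and $a_0$. They are bounded, self-adjoint and injective on $L^2(\Omega)$.

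**Lemma 2.1.** *The operators $S_\xi$ and $S_0$ have the same range, $\|S_0^{-1}S_\xi\|\le m(\xi)$, and*

$$m(\xi)^{-1}\|S_0v\|\le\|S_\xi v\|\le m(\xi)\|S_0v\|,\qquad\forall v\in L^2(\Omega).\tag{2.1}$$

*Proof.* Let $b,\tilde b$ be the coefficients $a_0,a(\cdot,\xi)$ in either order, with solution operators $S,\tilde S$. Put $r=\tilde b/b\in W^{1,\infty}(\Omega)$. Take $w\in L^2(\Omega)$ and $\phi=Sw$. For $\zeta\in H_0^1(\Omega)$ we have $r\zeta\in H^1_0(\Omega)$, and so

$$\int_\Omega\tilde b\,\nabla\phi\cdot\nabla\zeta=\int_\Omega b\,\nabla\phi\cdot\big(\nabla(r\zeta)-\zeta\nabla r\big)=\int_\Omega\big(rw-\tilde b\,\nabla\ln r\cdot\nabla\phi\big)\zeta .$$

Thus $Sw=\tilde S\tilde w$ with $\tilde w=rw-\tilde b\,\nabla\ln r\cdot\nabla\phi$. Since $\ln r=\pm\gamma$ and $\|\nabla\phi\|\le C_p\|w\|/\inf b$, we obtain $\|\tilde w\|\le m(\xi)\|w\|$. This proves the first two claims. Moreover,

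$$\langle Sv,w\rangle=\langle\tilde Sv,\tilde w\rangle\le m(\xi)\|\tilde Sv\|\|w\|$$

for every $w$, which gives (2.1). $\square$

Define

$$F(u,\xi)=\frac12\|S_\xi u-y_d\|^2+\frac\alpha2\|u\|^2,\qquad f(u)=\mathbb E[F(u,\xi)].$$

Let $g(z)=\beta\|z\|_{L^1}$ on $U^{ad}$ and $g(z)=+\infty$ elsewhere. Then (1.1) is equivalent to

$$\min_{u,z}\ f(u)+g(z)\qquad\text{s.t.}\quad u-z=0.\tag{2.2}$$

The sample gradient is

$$\nabla F(u,\xi)=\alpha u+p(u,\xi),\qquad p(u,\xi)=S_\xi(S_\xi u-y_d),$$

and it costs one state solve and one adjoint solve. The Hessians of $F$ and $f$ are

$$H_\xi=\alpha I+S_\xi^2,\qquad H=\mathbb E[H_\xi].$$

By (2.1), $\|v\|_H=\langle Hv,v\rangle^{1/2}$ is a norm, also for $\alpha=0$. Hence $J$ is strictly convex, and it has a unique minimizer on the weakly compact set $U^{ad}$.

### 2.2. Algorithmic framework of stochastic proximal linearized ADMM

We use the augmented Lagrangian

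$$f(u)+g(z)-\langle\lambda,u-z\rangle+\frac\rho2\|u-z\|_H^2 .$$

To derive the scheme, suppose that gradients are exact and $\lambda^{k-1}=\nabla f(u^{k-1})$. Given $z^k$, the $u$-subproblem reads $H(u-u^{k-1})+\rho H(u-z^k)=0$. With $\tau=\rho/(1+\rho)$, its solution and the new multiplier are

$$u^k=(1-\tau)u^{k-1}+\tau z^k,\qquad\lambda^k=\lambda^{k-1}-\rho H(u^k-z^k)=(1-\tau)\lambda^{k-1}+\tau\nabla f(z^k).$$

In the $z$-subproblem we allow a different penalty $\rho'$ and linearize the smooth part at $z^{k-1}$. Its gradient there is

$$\lambda^{k-1}+\rho'H(z^{k-1}-u^{k-1})=(1-\rho')\lambda^{k-1}+\rho'\nabla f(z^{k-1}).$$

The operator $H$ has disappeared from all three updates. We now replace $\nabla f(z^k)$ by $G^k=\nabla F(z^k,\xi^k)$, where $\xi^0,\xi^1,\dots$ are independent copies of $\xi$. For parameters $\theta,\eta>0$ we take

$$\tau_k=\frac2{k+1},\qquad c_k=\frac{k(k-1)}{k+1},\qquad\rho_k'=\frac\theta{c_k+\theta},$$

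and add a proximal term. The resulting scheme is

$$z^k=\arg\min_z\Big\{(c_k+\theta)g(z)+\langle c_k\lambda^{k-1}+\theta G^{k-1},z\rangle+\frac\eta2\|z-z^{k-1}\|^2\Big\},\tag{2.3a}$$

$$u^k=(1-\tau_k)u^{k-1}+\tau_kz^k,\qquad\lambda^k=(1-\tau_k)\lambda^{k-1}+\tau_kG^k.\tag{2.3b}$$

With $\tilde z^k=z^{k-1}-(c_k\lambda^{k-1}+\theta G^{k-1})/\eta$, subproblem (2.3a) has the pointwise solution

$$z^k=\min\Big\{u_b,\max\Big\{u_a,\ \operatorname{sign}(\tilde z^k)\Big(|\tilde z^k|-\frac{(c_k+\theta)\beta}\eta\Big)_+\Big\}\Big\}.\tag{2.4}$$

> **Algorithm 2.1:** Stochastic proximal linearized ADMM in the Hessian norm.
>
> **Input:** $u^0=z^0\in U^{ad}$, $\lambda^0=0$, parameters $\theta,\eta$. Compute $G^0$.
>
> **for** $k=1,2,\dots$ **do**
> 1. Update $z^k$ by (2.4).
> 2. Solve the state and adjoint equations for $z^k$ and $\xi^k$, and form $G^k$.
> 3. Update $u^k$ and $\lambda^k$ by (2.3b).

The output $u^K$ lies in $U^{ad}$, so the pair $(u^K,u^K)$ is exactly feasible for (2.2). We do not estimate $\|u^K-z^K\|$.

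**Remark 2.1.** Without noise, (2.3) is related to the accelerated primal-dual methods of [3, 13]. The fact that averaging the gradients of a quadratic gives the gradient at the averaged point is also used in [1, 7]. The parameter $\theta$ controls the multiplicative noise, much as the two separate step sizes do in [21].

## 3. Convergence Analysis

### 3.1. Preliminaries

Let $\lambda^*=\nabla f(u^*)$ and $D(z)=g(z)-g(u^*)+\langle\lambda^*,z-u^*\rangle$. The functional $D$ is convex, and it is nonnegative by the optimality of $u^*$. Since $f$ is quadratic,

$$J(z)-J^*=D(z)+\frac12\|z-u^*\|_H^2,\qquad z\in U^{ad}.\tag{3.1}$$

Define

$$\|q\|_*=\sup\{\langle q,v\rangle:\|v\|_H\le1\},\qquad V=\{q\in L^2(\Omega):\|q\|_*<\infty\}.$$

By the spectral theorem, $V$ is the range of $H^{1/2}$. It is a separable Hilbert space with inner product $\langle q,q'\rangle_*=\langle H^{-1/2}q,H^{-1/2}q'\rangle$, and

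$$\langle q,Hv\rangle_*=\langle q,v\rangle,\qquad\|Hv\|_*=\|v\|_H .$$

We also set $M=\mathbb E[m^2]$ and $\|v\|_0^2=\alpha\|v\|^2+\|S_0v\|^2$, and we fix constants $\kappa$ and $L$ by

$$
\begin{aligned}
&\text{under (A):}&&\kappa\ge M^2\,\mathbb E[m^4],&&L\ge(\alpha+\|S_0\|^2)M\,\mathbb E[m^4];\\
&\text{under (B):}&&\kappa\ge\bar m^4,&&L\ge\alpha+\bar m^2\|S_0\|^2 .
\end{aligned}\tag{3.2}
$$

Whenever (B) is assumed, the second line is meant. A single pair $(\kappa,L)$ serves for all $\alpha\in[0,1]$ and $\beta\ge0$.

**Lemma 3.1.** *We have $\|H\|\le L$, and for all $v\in L^2(\Omega)$,*

$$M^{-1}\|v\|_0^2\le\|v\|_H^2\le M\|v\|_0^2,\qquad\|S_\xi v\|_*^2\le Mm(\xi)^2\|v\|^2,\tag{3.3}$$

$$\mathbb E\|H_\xi v\|_*^2\le\kappa\|v\|_H^2,\qquad\mathbb E\|H_\xi v\|^2\le L\|v\|_H^2.\tag{3.4}$$

*Proof.* The norm equivalence follows from (2.1) and $\mathbb E[m^{-2}]\ge1/M$. It gives $\|H\|\le\alpha+M\|S_0\|^2\le L$, and also

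$$\|S_\xi w\|^2\le\langle H_\xi w,w\rangle\le m^2\|w\|_0^2\le Mm^2\|w\|_H^2.\tag{3.5}$$

Hence $\langle S_\xi v,w\rangle\le\|v\|\sqrt M\,m\|w\|_H$, which completes (3.3). The Cauchy–Schwarz inequality for the form $\langle H_\xi\cdot,\cdot\rangle$ yields

$$\|H_\xi v\|_*^2\le Mm^2\langle H_\xi v,v\rangle,\qquad\|H_\xi v\|^2\le(\alpha+m^2\|S_0\|^2)\langle H_\xi v,v\rangle .$$

Under (B), bound the prefactors by $\kappa$ and $L$ and take expectations. Under (A), apply (3.5) to $\langle H_\xi v,v\rangle$ first and then take expectations. $\square$

In particular, all sample gradients belong to $V$. They are measurable as $V$-valued maps by Pettis' theorem. Define the noise and its two variances at the solution by

$$\varepsilon(u,\xi)=\nabla F(u,\xi)-\nabla f(u),\qquad\sigma^2=\mathbb E\|\varepsilon(u^*,\xi)\|_*^2,\qquad\varsigma^2=\mathbb E\|\varepsilon(u^*,\xi)\|^2 .$$

**Lemma 3.2.** *Let $R=\|y_d\|+\|S_0\|\max_{u\in U^{ad}}\|u\|$. Under (A),*

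$$\sigma^2\le M\,\mathbb E[m^4]R^2,\qquad\varsigma^2\le\|S_0\|^2\,\mathbb E[m^4]R^2.\tag{3.6}$$

*Under (B), $\sigma^2\le2\kappa J^*$ and $\varsigma^2\le2LJ^*$. In this case, with $\bar R=\bar mR$, every $u\in U^{ad}$ and every $\xi$ satisfy*

$$\|\varepsilon(u,\xi)\|_*\le2\sqrt\kappa\,\bar R,\qquad\|\varepsilon(u,\xi)\|\le2\sqrt L\,\bar R,\qquad\|S_0^{-1}\varepsilon(u,\xi)\|\le2\bar m\bar R.\tag{3.7}$$

*Proof.* The noise is the centered version of $p(u,\xi)=S_\xi r$, where $r=S_\xi u-y_d$ and $\|r\|\le m(\xi)R$. By Lemma 2.1 and (3.3),

$$\|p\|_*\le\sqrt M\,m\|r\|,\qquad\|p\|\le m\|S_0\|\|r\|,\qquad\|S_0^{-1}p\|\le m\|r\| .$$

Centering does not increase a second moment, and it at most doubles a uniform bound. Finally, $\mathbb E\|S_\xi u^*-y_d\|^2\le2J^*$. $\square$

**Lemma 3.3 (cf. [17, Theorem 3.5]).** *Let $\zeta^1,\dots,\zeta^K$ be martingale differences in a separable Hilbert space, with $\|\zeta^k\|\le s_k$ almost surely for constants $s_k$. For $\ell>0$, the inequality $\|\sum_k\zeta^k\|^2\le2\ell\sum_ks_k^2$ holds with probability at least $1-2e^{-\ell}$.*

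### 3.2. Convergence property and rate in expectation

Put $T_k=k(k+1)/2$ and

$$v^k=z^k-u^*,\qquad\mu^k=\lambda^k-\lambda^*,\qquad\varepsilon^k=\varepsilon(z^k,\xi^k),\qquad h^k=G^k-\lambda^*=Hv^k+\varepsilon^k .$$

The variables $v^k$ and $\mu^{k-1}$ depend only on $\xi^0,\dots,\xi^{k-1}$. Given these samples, $\varepsilon^k$ has mean zero. Since $\tau_k=k/T_k$, the updates (2.3b) give

$$u^K=\frac1{T_K}\sum_{k=1}^Kkz^k,\qquad e^K:=\lambda^K-\nabla f(u^K)=\frac1{T_K}\sum_{k=1}^Kk\varepsilon^k.\tag{3.8}$$

We estimate the combined error

$$\mathcal R_K=J(u^K)-J^*+\frac12\|\lambda^K-\lambda^*\|_*^2 .$$

**Lemma 3.4.** *Let $\theta\ge2$ and $\eta\ge4\theta L$. For all $K\ge1$ and every sample path,*

$$T_K\mathcal R_K\le\frac{3\eta}2\|v^0\|^2+3\sum_{k=1}^K\Big(X_k+Y_{k-1}+\frac{\theta^2}\eta\|\varepsilon^{k-1}\|^2+\|h^k\|_*^2-\frac\theta2\|v^k\|_H^2\Big)+T_K\|e^K\|_*^2,\tag{3.9}$$

*where*

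$$X_k=c_k\langle\mu^{k-1},\varepsilon^k\rangle_*-\frac{c_k}2\|\mu^{k-1}\|_*^2,\qquad Y_k=-\theta\langle\varepsilon^k,v^k\rangle-\frac\theta2\|v^k\|_H^2 .$$

*Proof.* Write $w=z^k-z^{k-1}$. The objective in (2.3a) is $\eta$-strongly convex. Comparing its minimizer $z^k$ with $u^*$ gives

$$(c_k+\theta)D(z^k)+c_k\langle\mu^{k-1},v^k\rangle+\theta\langle h^{k-1},v^k\rangle\le\frac\eta2\big(\|v^{k-1}\|^2-\|v^k\|^2-\|w\|^2\big).\tag{3.10}$$

We bound the two inner products from below.

By (2.3b), $T_k\mu^k=T_{k-1}\mu^{k-1}+kh^k$. Take the squared $V$-norm and divide by $2T_k$. Using

$$\frac{kT_{k-1}}{T_k}=c_k,\qquad\frac{T_{k-1}^2}{T_k}=T_{k-1}-c_k,\qquad\frac{k^2}{2T_k}\le1,$$

together with $\langle\mu^{k-1},h^k\rangle_*=\langle\mu^{k-1},v^k\rangle+\langle\mu^{k-1},\varepsilon^k\rangle_*$, we find

$$c_k\langle\mu^{k-1},v^k\rangle\ge\frac{T_k}2\|\mu^k\|_*^2-\frac{T_{k-1}}2\|\mu^{k-1}\|_*^2-X_k-\|h^k\|_*^2.\tag{3.11}$$

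For the second inner product, polarization gives

$$\theta\langle h^{k-1},v^k\rangle=\frac\theta2\big(\|v^{k-1}\|_H^2+\|v^k\|_H^2-\|w\|_H^2\big)+\theta\langle\varepsilon^{k-1},v^{k-1}\rangle+\theta\langle\varepsilon^{k-1},w\rangle .$$

We have $\frac\theta2\|w\|_H^2\le\frac\eta8\|w\|^2$ and $\theta|\langle\varepsilon^{k-1},w\rangle|\le\frac{\theta^2}\eta\|\varepsilon^{k-1}\|^2+\frac\eta4\|w\|^2$. Therefore

$$\theta\langle h^{k-1},v^k\rangle\ge\frac\theta2\|v^k\|_H^2-Y_{k-1}-\frac{\theta^2}\eta\|\varepsilon^{k-1}\|^2-\frac\eta2\|w\|^2.\tag{3.12}$$

Insert (3.11) and (3.12) into (3.10), and sum over $k=1,\dots,K$. Since $c_k+\theta\ge k$ and $D$ is convex and nonnegative, (3.8) gives

$$T_K\Big(D(u^K)+\frac12\|\mu^K\|_*^2\Big)\le\frac\eta2\|v^0\|^2+\Sigma_K,$$

where $\Sigma_K$ is the sum in (3.9). Finally, $H(u^K-u^*)=\mu^K-e^K$, so (3.1) implies

$$\mathcal R_K\le D(u^K)+\frac32\|\mu^K\|_*^2+\|e^K\|_*^2 .$$

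The last two inequalities prove (3.9). $\square$

**Theorem 3.1.** *Assume (A) or (B), with $\kappa,L$ as in (3.2). Let $\alpha,\beta\ge0$, $\theta\ge8\kappa$ and $\eta\ge4\theta L$. For every $K\ge1$, Algorithm 2.1 satisfies*

$$\mathbb E[\mathcal R_K]\le B_K:=\frac{3\eta\|u^0-u^*\|^2}{K^2}+\frac{20\sigma^2+12\theta^2\varsigma^2/\eta}{K}.\tag{3.13}$$

*For parameters fixed for all $\alpha\in[0,1]$, we have $B_K\le C/K$ with $C$ independent of $\alpha\in[0,1]$ and $\beta\ge0$. Under (B), the choice $\theta=8\kappa$, $\eta=32\kappa L$ gives (1.2).*

*Proof.* The iterates $z^k$ are bounded, so all terms below are integrable. We have $h^k=H_{\xi^k}v^k+\varepsilon(u^*,\xi^k)$, and $\varepsilon^k$ is the conditionally centered version of $h^k$. Hence (3.4) gives

$$\mathbb E\|\varepsilon^k\|_*^2\le\mathbb E\|h^k\|_*^2\le2\kappa\,\mathbb E\|v^k\|_H^2+2\sigma^2,\qquad\mathbb E\|\varepsilon^k\|^2\le2L\,\mathbb E\|v^k\|_H^2+2\varsigma^2 .$$

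Clearly $\mathbb E[X_k]\le0$. Since $2\theta^2L/\eta\le\theta/2$, we also have

$$\mathbb E\Big[Y_k+\frac{\theta^2}\eta\|\varepsilon^k\|^2\Big]\le\frac{2\theta^2\varsigma^2}\eta .$$

By (3.8) and the orthogonality of martingale differences,

$$T_K\,\mathbb E\|e^K\|_*^2=\frac1{T_K}\sum_{k=1}^Kk^2\,\mathbb E\|\varepsilon^k\|_*^2\le2\sum_{k=1}^K\mathbb E\|h^k\|_*^2 .$$

Taking expectations in (3.9), we obtain

$$T_K\,\mathbb E[\mathcal R_K]\le\frac{3\eta}2\|v^0\|^2+\Big(10\kappa-\frac{3\theta}2\Big)\sum_{k=1}^K\mathbb E\|v^k\|_H^2+K\Big(10\sigma^2+\frac{6\theta^2\varsigma^2}\eta\Big).$$

The middle term is nonpositive, and (3.13) follows from $T_K\ge K^2/2$.

The uniformity in $\alpha$ and $\beta$ follows from (3.6) and the boundedness of $U^{ad}$. Under (B) with the stated parameters, $\theta^2/\eta=2\kappa/L$. Lemma 3.2 then bounds the second numerator in (3.13) by $40\kappa J^*+48\kappa J^*$. $\square$

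**Remark 3.1.** By (3.1), $\mathbb E\|u^K-u^*\|_H^2\le2B_K$. Thus the states converge in mean square at the rate $1/K$, uniformly in $\alpha\in[0,1]$. For $\alpha>0$ we also get $\mathbb E\|u^K-u^*\|^2\le2B_K/\alpha$. The corresponding bound in the proof of [18, Theorem 3.1] is of order $\ln K/(\alpha^2K)$.

**Remark 3.2.** In Example 1 of [18], the coefficient is a random constant in $[1/2,3/2]$. We may take $a_0=\sqrt3/2$ and $\kappa=9$. Since $J^*\le\|y_d\|^2/2<0.0423$, the coefficient of $1/K$ in (1.2) is below $34$ for all $\alpha$ and $\beta$. The coefficient of $\ln K/K$ in [18, Theorem 3.2] exceeds $10^5$ at $\alpha=10^{-6}$.

### 3.3. High probability bounds

The next result applies to a single run. Its parameters involve neither $\kappa$ nor the confidence level. The proof uses a quadratic term to absorb the martingale variance, an idea also used in [11]. Let

$$p^K=\lambda^K-\alpha u^K,\qquad p^*=\mathbb E[p(u^*,\xi)],$$

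and let $C_\infty$ be the norm of $S_0:L^2(\Omega)\to L^\infty(\Omega)$. It is finite for $d\le3$ by [10, Theorem 8.16].

**Theorem 3.2.** *Assume (B), and let $\alpha,\beta\ge0$, $\theta\ge4$ and $\eta\ge4\theta L$. Fix $K\ge1$ and $\delta\in(0,1)$, and put $\ell=\ln(6/\delta)$. With probability at least $1-\delta$,*

$$\mathcal R_K\le\widehat B_K:=\frac{3\eta\|u^0-u^*\|^2+24\theta\kappa\bar R^2\ell}{K^2}+\frac{(88\kappa\ell+6\theta)\bar R^2}K,\tag{3.14}$$

$$\|p^K-p^*\|_\infty\le\omega_K:=C_\infty\bar m\Big(\sqrt{2\widehat B_K}+4\bar R\sqrt{\ell/K}\Big).\tag{3.15}$$

*If $u_a<0<u_b$, then on the same event, up to null sets,*

$$\{|p^K|>\beta+\omega_K\}\subset\{u^*\ne0\}\subset\{|p^K|\ge\beta-\omega_K\}.\tag{3.16}$$

*Proof.* Let $s=2\sqrt\kappa\,\bar R$. By (3.7) and the conditions on $\theta$ and $\eta$,

$$\|h^k\|_*^2-\frac\theta2\|v^k\|_H^2\le2s^2,\qquad\frac{\theta^2}\eta\|\varepsilon^{k-1}\|^2\le\theta\bar R^2.\tag{3.17}$$

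Write $\mathbb E_k$ for the expectation given $\xi^0,\dots,\xi^{k-1}$. For $t>0$, Hoeffding's lemma gives

$$\mathbb E_k[e^{tX_k}]\le\exp\Big(\frac{tc_k}2(tc_ks^2-1)\|\mu^{k-1}\|_*^2\Big),\qquad\mathbb E_k[e^{tY_k}]\le\exp\Big(\frac{t\theta}2(t\theta s^2-1)\|v^k\|_H^2\Big).$$

The first bound is at most one for $t=1/(Ks^2)$ and $k\le K$. The second equals one for $t=1/(\theta s^2)$. By iterated conditioning and Markov's inequality, each of

$$\sum_{k=1}^KX_k\le Ks^2\ell,\qquad\sum_{k=0}^{K-1}Y_k\le\theta s^2\ell\tag{3.18}$$

fails with probability at most $e^{-\ell}$.

Next apply Lemma 3.3 to $k\varepsilon^k$ in $V$ and to $kS_0^{-1}\varepsilon^k$ in $L^2(\Omega)$. By (3.7) and $\sum_{k\le K}k^2\le KT_K$, each of

$$T_K\|e^K\|_*^2\le2Ks^2\ell,\qquad\|S_0^{-1}e^K\|\le4\bar m\bar R\sqrt{\ell/K}\tag{3.19}$$

fails with probability at most $2e^{-\ell}$. All four inequalities therefore hold with probability at least $1-\delta$.

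On this event, (3.9) and (3.17)–(3.19) give

$$T_K\mathcal R_K\le\frac{3\eta}2\|v^0\|^2+3\theta s^2\ell+K\big(5s^2\ell+6s^2+3\theta\bar R^2\big).$$

Since $\ell\ge1$, this proves (3.14).

By (3.8), $p^K-p^*=\mathbb E[S_\xi^2]\,(u^K-u^*)+e^K$. Lemma 2.1 gives

$$\|S_0^{-1}\mathbb E[S_\xi^2]v\|\le\bar m\,\mathbb E\|S_\xi v\|\le\bar m\|v\|_H .$$

Combining this with $\|u^K-u^*\|_H^2\le2\mathcal R_K$ and (3.19) proves (3.15).

Finally, for almost every $x$, the value $u^*(x)$ minimizes $t\mapsto(\alpha u^*(x)+p^*(x))t+\beta|t|$ on $[u_a,u_b]$. Hence $|p^*|\le\beta$ where $u^*=0$, and $|p^*|\ge\beta$ where $u^*\neq0$. This and (3.15) give (3.16). $\square$

For $\theta=4$ and $\eta=16L$, estimate (3.14) implies

$$J(u^K)-J^*\le\frac{48L\|u^0-u^*\|^2}{K^2}+\frac{208\,\kappa\bar R^2\ln(6/\delta)}K .$$

At the polynomial confidence levels of [18, Theorem 3.3], this is $O(\ln K/K)$ in place of $O(\sqrt{\ln K/K})$, uniformly in $\alpha\in[0,1]$.

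Under (A) alone, the gradients need not have exponential moments. We recover the same order by a median selection, in the spirit of [4].

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, let $\delta\in(0,1)$ and let $n\ge2\ln(1/\delta)$ be odd. Let $(u_j,\lambda_j)$, $1\le j\le n$, be the outputs of independent runs of $N\ge1$ iterations from $u^0$. Define*

$$\Phi_{ij}=g(u_i)-g(u_j)+\langle\lambda_j,u_i-u_j\rangle+M\|u_i-u_j\|_0^2,$$

*and let $\hat\imath$ minimize $\operatorname{median}_j\Phi_{ij}$ over $i$. Then, with probability at least $1-\delta$,*

$$J(u_{\hat\imath})-J^*\le(60+80M^2)B_N .$$

*For the smallest admissible $n$, the right side is $O(\ln(e/\delta)/K)$ in terms of the total number $K=n(N+1)$ of samples, uniformly in $\alpha\in[0,1]$ and $\beta\ge0$.*

*Proof.* Put $\epsilon=10B_N$, and call a run good if $\mathcal R_N\le\epsilon$. By Theorem 3.1, each run is bad with probability at most $1/10$. If $Z$ is the number of bad runs, then

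$$\operatorname{Prob}(Z\ge n/2)\le3^{-n}\,\mathbb E[9^Z]\le0.6^n\le\delta .$$

Assume from now on that more than half of the runs are good.

Let $e_j=\lambda_j-\nabla f(u_j)$. For a good run $j$,

$$\frac12\|e_j\|_*^2\le\|\lambda_j-\lambda^*\|_*^2+\|u_j-u^*\|_H^2\le2\epsilon .$$

With $w=u_i-u_j$, the quadratic expansion of $f$ reads

$$J(u_i)-J(u_j)=\Phi_{ij}-\langle e_j,w\rangle+\frac12\|w\|_H^2-M\|w\|_0^2 .$$

By (3.3), $\|w\|_H^2\le M\|w\|_0^2\le M^2\|w\|_H^2$. Also $|\langle e_j,w\rangle|\le\frac12\|e_j\|_*^2+\frac12\|w\|_H^2$. Thus, for every $i$ and every good $j$,

$$J(u_i)-J^*\le\Phi_{ij}+3\epsilon.\tag{3.20}$$

If $i$ is good as well, then $\|w\|_H^2\le8\epsilon$, and the same expansion gives $\Phi_{ij}\le(3+8M^2)\epsilon$.

The median for a good $i$, and hence the median for $\hat\imath$, is therefore at most $(3+8M^2)\epsilon$. More than half of the indices $j$ satisfy $\Phi_{\hat\imath j}\le(3+8M^2)\epsilon$, and one of them is good. Now apply (3.20). The last assertion follows from $B_N\le C/N$ and $N\ge K/(2n)$. $\square$

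The selection requires only the $n$ additional deterministic solves $S_0u_j$.

## 4. Examples and Lower Bounds

In both examples $a(x,\xi)=1/\xi$ with $\xi\in\{1,2\}$. Then $S_\xi=\xi S$, where $S$ is the inverse Dirichlet Laplacian, and (B) holds with $a_0=1/\sqrt2$ and $\bar m=\sqrt2$. Let $P_t$ be the law with $P_t(\xi=2)=\frac12+t$, and let $J_t$ be the corresponding objective.

### 4.1. Example 1

This example shows that the orders in $K$ and $\delta$ obtained in Section 3 are optimal. Let $u_a\le0<u_b$. Fix $\phi,\chi\in C_c^\infty(\Omega)$ such that

$$\phi\ne0,\qquad0\le\phi\le u_b/2,\qquad0\le\chi\le1,\qquad\chi=1\text{ on }\operatorname{supp}\phi .$$

Put $\nu=\|S\phi\|^2$. For any $\alpha,\beta\ge0$ with $\alpha\|\phi\|^2+\beta\|\phi\|_{L^1}\le\nu$, define

$$y_d=\frac53S\phi-\frac23\Delta(\alpha\phi+\beta\chi).$$

The norm of $y_d$ is bounded uniformly over these $\alpha$ and $\beta$.

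**Theorem 4.1.** *In this setting, let $0<\delta<1/4$, $K\ge\ln(1/(4\delta))$ and $t^2=\ln(1/(4\delta))/(16K)$ with $t>0$. Let $\hat u\in U^{ad}$ be any possibly randomized estimator based on $K$ independent samples of $\xi$. Under at least one of the laws $P_t$ and $P_{-t}$,*

$$\operatorname{Prob}\Big(J(\hat u)-J^*\ge\frac{\nu\ln(1/(4\delta))}{256K}\Big)\ge\delta .$$

*In particular, the worst-case expected error is at least $\nu/(1024eK)$.*

*Proof.* Under $P_0$ we have $\mathbb E[\xi]=3/2$ and $\mathbb E[\xi^2]=5/2$, so $\nabla f(\phi)=-\beta\chi$. Hence $\phi$ minimizes $J_0$. For $|s|\le1$, the control $(1+s)\phi$ is admissible and $D((1+s)\phi)=0$. By (3.1),

$$J_0((1+s)\phi)=J_0^*+\frac{s^2}2\|\phi\|_H^2\le J_0^*+\frac74\nu s^2 .$$

Moreover, $J_{\pm t}=J_0\pm t\psi$, where $\psi(u)=\frac32\|Su\|^2-\langle Su,y_d\rangle$. For $s\ge0$,

$$\psi((1+s)\phi)-\psi((1-s)\phi)=2s\Big(\frac43\nu-\frac23\big(\alpha\|\phi\|^2+\beta\|\phi\|_{L^1}\big)\Big)\ge\frac43\nu s .$$

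With $s=4t/21$, it follows that

$$J_t^*+J_{-t}^*\le J_t((1-s)\phi)+J_{-t}((1+s)\phi)\le2J_0^*+\nu\Big(\frac72s^2-\frac43ts\Big)\le2J_0^*-\frac{\nu t^2}8 .$$

On the other hand, $J_t(u)+J_{-t}(u)\ge2J_0^*$ for every admissible $u$. So every control has error at least $\nu t^2/16$ for one of the two problems.

Since $t\le1/4$, the Kullback–Leibler divergence between $P_t$ and $P_{-t}$ is $2t\ln\frac{1+2t}{1-2t}\le16t^2$. The Bretagnolle–Huber inequality [20, Theorem 2.2] then gives, for every event $E$,

$$P_t^{\otimes K}(E)+P_{-t}^{\otimes K}(E^c)\ge\frac12e^{-16Kt^2}=2\delta .$$

Independent randomization does not change the divergence. Take $E=\{J_t(\hat u)-J_t^*\ge\nu t^2/16\}$ to obtain the first claim. The second follows with $\delta=1/(4e)$. $\square$

### 4.2. Example 2

This example shows that the factors $\ln K$ and $1/\alpha$ in [18, Theorem 3.2] are not artifacts of its proof. With relaxation factor one, the iteration of [18] is

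$$
\begin{aligned}
u^{k+1}&=\Pi_{U^{ad}}\Big(\frac{\eta^ku^k+\rho z^k+\lambda^k-\nabla F(u^k,\xi^k)}{\rho+\eta^k}\Big),\\
z^{k+1}&=\arg\min_z\Big\{\beta\|z\|_{L^1}+\frac\rho2\|z-u^{k+1}+\lambda^k/\rho\|^2\Big\},\\
\lambda^{k+1}&=\lambda^k-\rho(u^{k+1}-z^{k+1}),
\end{aligned}\tag{4.1}
$$

where $\eta^k=\alpha(k+1)$ and $\Pi_{U^{ad}}$ is the projection. Its outputs are the uniform averages $\bar u^K$ and $\bar z^K$.

Take the law $P_0$, the bounds $u_a=1$ and $u_b=5/4$, and $y_d=\frac32S1$. The function $w=S^21$ is positive and continuous in $\Omega$. Choose a ball $B\subset\Omega$ and $c\in(0,1/4]$ such that $w\ge8c$ on $B$.

**Proposition 4.1.** *In this setting, let $\alpha,\beta,\rho>0$ with $2\alpha+\beta\le c$. Start (4.1) from $z^0=u^0\in U^{ad}$ and $\lambda^0=-\beta$. Then $\bar z^K=\bar u^K$ and*

$$\mathbb E[J(\bar u^K)-J^*]\ge\frac{c^2|B|}{\alpha K}\ln\Big(1+\frac{\alpha K}{1+\rho+\alpha}\Big).$$

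*Proof.* Since $u^k\ge1$, induction gives $z^k=u^k$ and $\lambda^k=-\beta$. Therefore

$$u^{k+1}=\Pi_{U^{ad}}\Big(u^k-\frac{\nabla F(u^k,\xi^k)+\beta}{\rho+\eta^k}\Big).$$

We have $\nabla f(1)+\beta=\alpha+\beta+w/4>0$. Hence $u^*\equiv1$, and by convexity

$$J(u)-J^*\ge2c\int_B(u-1)\,dx,\qquad u\in U^{ad}.$$

The operator $S$ preserves positivity. If $\xi^k=1$, then on $B$,

$$\nabla F(u^k,1)+\beta\le\frac54\alpha+\beta-\frac w4\le-c,$$

and so $u^{k+1}-1\ge\min\{1/4,\ c/(\rho+\eta^k)\}\ge c/(1+\rho+\eta^k)$ on $B$. This event has probability $1/2$, and $u^{k+1}\ge1$ always holds. Thus

$$\mathbb E[J(\bar u^K)-J^*]\ge\frac{c^2|B|}K\sum_{k=1}^K\frac1{1+\rho+\alpha k}.$$

Comparison with an integral proves the claim. $\square$

For fixed $\rho$ and $\alpha=1/K$, this lower bound stays away from zero as $K\to\infty$. On the same problems, Algorithm 2.1 has expected error $O(1/K)$.

## 5. Conclusion

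We have analyzed a stochastic ADMM for sparse elliptic control whose penalty is measured in the Hessian norm. When the random part of the log-coefficient is Lipschitz and satisfies (A), the expected objective error is $O(1/K)$ uniformly in $\alpha\in[0,1]$ and $\beta\ge0$. The error is $O(\ln(e/\delta)/K)$ with probability $1-\delta$, for a single run under (B) and after a median selection under (A). For small weights, these orders are minimax optimal for methods based on $K$ samples.

The analysis assumes exact solves, and we report no numerical experiments. We do not claim that the dependence on $\kappa$, or the $K^{-2}$ term, is optimal.
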